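# Two-sided knapsacks beyond lexicographical polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lexicographical polytope is the integer hull of a constraint $\alpha\le ax\le\beta$ in a box, and it is known to equal the intersection of the two one-sided integer hulls. We prove that an unbounded set of positive weights has this intersection property, for all boxes and all $\alpha\le\beta$, if and only if each weight $w$ is a multiple of all the smaller ones with at most one exception, which divides $2w$. For bounded sets of weights, the condition remains sufficient.

*Keywords:* Lexicographical polytopes, two-sided knapsacks, sequential knapsacks, convex order.

---

Let $\ell\le u$ be points of $\mathbb Z^n$, let $a\in\mathbb R^n$ be a vector of positive *weights*, and let $\alpha\le\beta$ be real numbers. The associated *two-sided knapsack polytope* is
$$K^{\alpha,\beta}=\operatorname{conv}\{x\in\mathbb Z^n:\ \ell\le x\le u,\ \alpha\le ax\le\beta\}.$$
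Dropping $\alpha\le ax$ gives the *packing polytope* $K^{\le\beta}$, and dropping $ax\le\beta$ gives the *covering polytope* $K^{\ge\alpha}$. Our subject is the equality
$$K^{\alpha,\beta}=K^{\ge\alpha}\cap K^{\le\beta}.\tag{1}$$
A set $W$ of positive reals is *distributive* if (1) holds for every $n$, every $a\in W^n$, all $\ell\le u$ and all $\alpha\le\beta$.

Equality (1) can fail with three variables. Take $a=(3,4,10)$, $\ell=\mathbf 0$, $u=(4,3,1)$, $\alpha=11$ and $\beta=12$. The identity
$$(1,0,1)+3\,(1,2,0)=(0,0,1)+(4,0,0)+2\,(0,3,0)$$
puts $(1,\frac32,\frac14)$ in both one-sided polytopes, whereas $x_3=0$ on $K^{\alpha,\beta}$.

We say that $c$ *divides* $w$ if $w/c$ is an integer. The set $W$ is *divisible* if each element divides all the larger ones. It is *nearly divisible* if, for every $w\in W$, at most one smaller element of $W$ fails to divide $w$, and this element, if it exists, divides $2w$. Two examples are the coin system $\{1,2,5,10,20,50,100,\dots\}$ and the set $\{2,3,9,27,81,\dots\}$.

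The convex hull of the integer points of $[\ell,u]$ lying between two of them, $r$ and $s$, in the lexicographical order is called a *lexicographical polytope*. Keeping only the upper or only the lower restriction gives its *top-* and *bottom-lexicographical polytopes*. With the weights $a_k=\prod_{i>k}(u_i-\ell_i+1)$, the map $x\mapsto ax$ sorts the integer points of the box lexicographically, see [2]. Taking $\alpha=ar$ and $\beta=as$ gives the following.

**Observation 1.** *A lexicographical polytope and its top- and bottom-lexicographical polytopes are the polytopes $K^{\alpha,\beta}$, $K^{\le\beta}$ and $K^{\ge\alpha}$ of a knapsack with divisible weights.*

For lexicographical polytopes, (1) is a theorem. Muldoon et al. [7] proved it in the 0/1 case and Gupte [6] proved it for general boxes, under the name of distributive property. Barbato et al. [2, Theorem 8] gave another proof. In these results the weights are tied to the box, since each weight must dominate the total range of the later variables. For arbitrary weights, [1, Proposition 7] gives (1) in the 0/1 case when $\beta-\alpha\ge\max_i a_i$. For divisible weights, Pochet and Weismantel [9] described the packing polytope in every box, and Coffman et al. [4] showed that greedy rules solve several bin packing problems.

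We ask which systems of weights satisfy (1) whatever the box and the interval. We prove that nearly divisible sets are distributive, and that no other unbounded set is. This settles the question for every infinite set of positive integers. By Observation 1, the result contains the intersection theorems of [2, 6, 7].

Sufficiency comes from a stronger property. With nearly divisible weights, each point of the box has one expression as a convex combination of integer points that minimizes the mean of all convex functions of $ax$ at once. In the 0/1 case, this says that the weighted sums of Bernoulli variables with prescribed marginals have a least element in the convex order. Such an element is known to exist for equal weights, see [5] and the references therein. It need not exist for general marginals [3].

Section 1 constructs these convex combinations by running two dynamic programs side by side. Section 2 gives two families of counterexamples to (1) and deduces the characterization.

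## 1. Balanced decompositions

### 1.1. Two reductions

A *decomposition* of $x\in[\ell,u]$ is a random integer point $X$ of $[\ell,u]$ with $\mathbb E X=x$. It is *balanced* if
$$\mathbb E\,g(aX)\le\mathbb E\,g(aY)$$
for every decomposition $Y$ of $x$ and every convex function $g:\mathbb R\to\mathbb R$.

**Observation 2.** *If every point of $[\ell,u]$ has a balanced decomposition, then (1) holds for all $\alpha\le\beta$.*

*Proof.* Only the inclusion $\supseteq$ needs an argument. Let $X$ be a balanced decomposition of $x\in K^{\ge\alpha}\cap K^{\le\beta}$. For each of the convex functions $g(v)=\max\{0,v-\beta\}$ and $g(v)=\max\{0,\alpha-v\}$, some decomposition $Y$ of $x$ has $\mathbb E\,g(aY)=0$. Hence $\mathbb E\,g(aX)=0$ for both, that is, $\alpha\le aX\le\beta$ almost surely. □

Translating the box changes $ax$ by a constant, so let $\ell=\mathbf 0$. Form $\hat a$ by repeating each $a_i$ exactly $u_i$ times. For $x\in[\mathbf 0,u]$, form $\hat x$ by repeating $x_i/u_i$ in the same way.

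**Observation 3.** *The laws of $aX$, over the decompositions $X$ of $x$, are the laws of $\hat a\hat X$, over the decompositions $\hat X$ of $\hat x$ in the unit cube.*

*Proof.* Given $\hat X$, obtain $X$ by summing the coordinates of each block. Given $X$, obtain $\hat X$ by placing $X_i$ ones uniformly at random in the $i$th block. □

Thus balanced decompositions only have to be constructed in the 0/1 case. Moreover, every counterexample to (1) yields a 0/1 counterexample with weights from the same set.

### 1.2. Sequences of increments

For $z,z'\in\mathbb R^2$, write $z\trianglelefteq z'$ if $z'-z$ belongs to the convex cone
$$C=\{(0,0)\}\cup\{(\delta,\gamma):\ \delta>0,\ \gamma\ge0\}.$$
This is a partial order, and its inequalities can be added. Two comparable points are ordered as their first coordinates are, and they coincide if these are equal. We denote the smaller one by $z\wedge z'$ and the larger one by $z\vee z'$. A *rising line* is the graph of a nondecreasing affine function. Any two of its points are comparable.

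The *increments* of a map $F=(f,g):\mathbb Z\to\mathbb R^2$ are the points $z_j=(\delta_j,\gamma_j)=F(j+1)-F(j)$. We call $F$ *admissible* if $\delta_j\to\pm\infty$ as $j\to\pm\infty$, and
$$z_j\trianglelefteq z_{j+2}\quad\text{for all } j,\tag{2}$$
$$\text{for all } i<j,\quad z_i\trianglelefteq z_j\ \text{ or }\ z_i,z_{i+1},\dots,z_j\text{ lie on a rising line.}\tag{3}$$
The increments of an admissible map are pairwise comparable. We call $F$ *monotone* if it satisfies the limit condition and $z_j\trianglelefteq z_{j+1}$ for all $j$. Monotone maps are admissible, and both their components are convex. Admissibility allows the increments to oscillate with the parity of $j$. Steps of length two play a similar role in discrete convexity on jump systems [8], but we use no result from that theory.

**Lemma 4.** *Let $F$ be admissible and let $k$ be a positive integer. Then $v\mapsto F(kv)$ is admissible. It is monotone if $F$ is monotone or if $k$ is even.*

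*Proof.* The new increments are $Z_q=z_{kq}+\dots+z_{kq+k-1}$, so the limit condition holds. Let $q<q'$. If $F$ is monotone or $k(q'-q)$ is even, comparing term by term gives $Z_q\trianglelefteq Z_{q'}$.

It remains to check (3) when $k(q'-q)$ is odd. With $i=kq$ and $j=kq'+k-1$, we have
$$Z_{q'}-Z_q=(z_j-z_i)+\sum_{h=0}^{k-2}\big(z_{kq'+h}-z_{kq+h+1}\big).$$
By (2), each term of the last sum lies in $C$. Hence $Z_q\trianglelefteq Z_{q'}$ if $z_i\trianglelefteq z_j$. Otherwise $z_i,\dots,z_j$ lie on a rising line $\Lambda$, and then $Z_q,\dots,Z_{q'}$ lie on the rising line $k\Lambda$. □

We now apply a step of the usual knapsack recursion to both components of $F$. For $c\in\{1,2\}$ and $\pi=(\mu,\nu)\in\mathbb R^2$, the *elimination of weight $c$ at price $\pi$* turns $F$ into $\tilde F=(\tilde f,\tilde g)$, where
$$\tilde f(v)=\min_{y\in\{0,1\}}\big(f(v+cy)-\mu y\big),\qquad \tilde g(v)=\min_{y\in\{0,1\}}\big(g(v+cy)-\nu y\big).\tag{4}$$
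The elimination is *coherent* if $\pi$ is comparable with $F(v+c)-F(v)$ for every $v$. In that case, every $y$ attaining the first minimum in (4) also attains the second, and
$$\tilde F(v)=F(v)+\big((F(v+c)-F(v))\wedge\pi\big)-\pi.\tag{5}$$

**Lemma 5.** *Let $F$ be admissible and $\mu\in\mathbb R$. There exists $\nu$ such that the elimination of weight $1$ at price $\pi=(\mu,\nu)$ is coherent and $\tilde F$ is admissible. If $F$ is monotone, so is $\tilde F$.*

*Proof.* Call an index $q$ *crossing* if $\delta_{q+1}<\mu<\delta_q$.

**Claim 6.** *One can choose $\nu$ so that $\pi$ is comparable with every $z_j$, and lies on the line through $z_q$ and $z_{q+1}$ for every crossing index $q$.*

*Proof.* If no index is crossing, take $\nu$ with
$$\sup\{\gamma_j:\delta_j\le\mu\}\le\nu\le\inf\{\gamma_j:\delta_j\ge\mu\}.$$
This is possible because both sets are nonempty and the increments are pairwise comparable.

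Otherwise, fix a crossing index $q$. The line $\Lambda$ through $z_q$ and $z_{q+1}$ is rising by (3). Choose $\nu$ so that $\pi\in\Lambda$, which gives $z_{q+1}\trianglelefteq\pi\trianglelefteq z_q$. If $\delta_j\le\delta_{q+1}$ or $\delta_j\ge\delta_q$, then $z_j$ is comparable with $\pi$ by transitivity. If $\delta_{q+1}<\delta_j<\delta_q$, apply (3) to the pair $(j,q+1)$ when $j<q$, and to the pair $(q,j)$ when $j>q+1$. This gives $z_j\in\Lambda$, so $z_j$ is again comparable with $\pi$.

Finally, let $q'$ be another crossing index. Applying (3) to $\min\{q,q'\}$ and $\max\{q,q'\}+1$ shows that $z_{q'}$ and $z_{q'+1}$ lie on $\Lambda$. ■

With this choice the elimination is coherent. By (5), the increments of $\tilde F$ are
$$\tilde z_j=(z_j\vee\pi)+(z_{j+1}\wedge\pi)-\pi.\tag{6}$$
We have $\tilde z_j=z_j$ when $j$ is large and $\tilde z_j=z_{j+1}$ when $-j$ is large, so the limit condition holds. Expression (6) is order preserving in $z_j$ and in $z_{j+1}$. Hence $\tilde F$ satisfies (2), and it is monotone if $F$ is.

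To prove (3), let $i<j$ be such that $\tilde z_i\trianglelefteq\tilde z_j$ fails. Then $j-i$ is odd, and by (6) one of the relations $z_i\vee\pi\trianglelefteq z_j\vee\pi$ and $z_{i+1}\wedge\pi\trianglelefteq z_{j+1}\wedge\pi$ fails.

Suppose that the first one fails. Then $\delta_i>\max\{\delta_j,\mu\}$, so $z_i,\dots,z_j$ lie on a rising line $\Lambda$. There are two cases.

- If $\mu\le\delta_{i+1}$, then (2) gives $\pi\trianglelefteq z_q$ for $i\le q\le j+1$. Hence $\tilde z_q=z_q\in\Lambda$ for $i\le q\le j$.
- Otherwise $i$ is crossing, so $\pi\in\Lambda$. Moreover, $z_{j+1}\wedge\pi=\pi$ because $\delta_{j+1}\ge\delta_i>\mu$. For $i\le q\le j$, (6) thus expresses $\tilde z_q$ as an affine combination of points of $\Lambda$.

Suppose now that the second one fails. Then $\delta_{j+1}<\min\{\delta_{i+1},\mu\}$, so $z_{i+1},\dots,z_{j+1}$ lie on a rising line $\Lambda$. There are again two cases.

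- If $\mu\ge\delta_j$, then (2) gives $z_q\trianglelefteq\pi$ for $i\le q\le j+1$. Hence $\tilde z_q=z_{q+1}\in\Lambda$ for $i\le q\le j$.
- Otherwise $j$ is crossing, so $\pi\in\Lambda$. Moreover, $z_i\vee\pi=\pi$ because $\delta_i\le\delta_{j+1}<\mu$. As before, (6) gives $\tilde z_q\in\Lambda$ for $i\le q\le j$.

In all cases, $\tilde z_i,\dots,\tilde z_j$ lie on a rising line. □

For eliminations of weight $2$, we start from a monotone map.

**Lemma 7.** *Let $F$ be monotone and $\mu_1,\dots,\mu_N\in\mathbb R$. There exist $\nu_1,\dots,\nu_N$ such that the successive eliminations of weight $2$ at prices $(\mu_1,\nu_1),\dots,(\mu_N,\nu_N)$ are coherent and produce an admissible map.*

*Proof.* Let $\Gamma$ be the union of the segments joining consecutive increments of $F$. Since $F$ is monotone, $\Gamma$ is the graph of a nondecreasing function on $\mathbb R$, and its points are pairwise comparable. Keeping $\Gamma$ fixed, we maintain the following property of the current increments, which holds initially:
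$$\delta_j\to\pm\infty\text{ as }j\to\pm\infty,\qquad\text{and}\qquad\delta_j\le\delta_{j+2},\quad [z_j,z_{j+1}]\subseteq\Gamma\quad\text{for all }j.\tag{7}$$

Suppose that the current map, still denoted by $F$, satisfies (7), and let $\mu$ be the next number in the list. Choose $t$ with $\delta_t+\delta_{t+1}\le\mu\le\delta_{t+1}+\delta_{t+2}$. Let $z'$ be the point of $\Gamma$ with first coordinate $\mu-\delta_{t+1}$, and set $\pi=z_{t+1}+z'$. Then $z_t\trianglelefteq z'\trianglelefteq z_{t+2}$.

The sequence $F(v+2)-F(v)=z_v+z_{v+1}$ is nondecreasing for $\trianglelefteq$. It is therefore at most $\pi$ for $v\le t$ and at least $\pi$ for $v\ge t+1$, so the elimination is coherent. We have $\tilde F(v)=F(v+2)-\pi$ for $v\le t$, and $\tilde F(v)=F(v)$ for $v\ge t+1$. The new sequence of increments is
$$\dots,\ z_{t-1},\ z_t,\ z_{t+1},\ z',\ z_{t+1},\ z_{t+2},\ z_{t+3},\ \dots$$
It satisfies (7), because $z_t\trianglelefteq z'\trianglelefteq z_{t+2}$ and $z'$ lies on $[z_t,z_{t+1}]$ or on $[z_{t+1},z_{t+2}]$.

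It remains to see that (7) implies admissibility. Condition (2) is clear. Let $i<j$ be such that $z_i\trianglelefteq z_j$ fails. Then $\delta_i>\delta_j$ and $j-i$ is odd. For $i\le q<j$, one of $q$ and $q+1$ has the parity of $i$, and the other has the parity of $j$. So one end of $[z_q,z_{q+1}]$ has first coordinate at least $\delta_i$, and the other end has first coordinate at most $\delta_j$. Being part of $\Gamma$, this segment contains both $z_i$ and $z_j$. Thus $z_i,\dots,z_j$ all lie on the line through $z_i$ and $z_j$, which is rising. □

### 1.3. Nearly divisible weights

**Lemma 8.** *Let $a\in W^n$ with $W$ nearly divisible, let $g:\mathbb R\to\mathbb R$ be convex, and let $\mu\in\mathbb R^n$. There exists $\nu\in\mathbb R^n$ such that every minimizer of $(ap)^2-\mu p$ over $p\in\{0,1\}^n$ also minimizes $g(ap)-\nu p$ over $\{0,1\}^n$.*

*Proof.* Assume that $a_1\le\dots\le a_n$, and let $w_1<\dots<w_R$ be the distinct weights. Their ratios are rational, so $w_h,\dots,w_R$ generate an additive group $d_h\mathbb Z$ with $d_h>0$. Each $d_h$ divides $d_{h+1}$, where we set $d_{R+1}=d_R$. Since $w_h$ divides $2w_h,\dots,2w_R$, it divides $2d_h$. Hence $w_h\in\{d_h,2d_h\}$. Call $h$ *exceptional* if $w_h=2d_h$.

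**Claim 9.** *If $h<h'$ are both exceptional, then $d_{h'}/d_h$ is even.*

*Proof.* By definition of $d_{h'}$, some $w_j$ with $j\ge h'$ is an odd multiple of $d_{h'}$. Then $w_{h'}=2d_{h'}$ does not divide $w_j$, and $j>h'$. If $d_{h'}/d_h$ were odd, then $w_h=2d_h$ would not divide $w_j$ either. This contradicts near divisibility. ■

By scaling, Section 1.2 applies to maps on $d\mathbb Z$, with eliminations of weight $d$ or $2d$. Start from the map $v\mapsto(v^2,g(v))$ on $d_1\mathbb Z$, which is monotone. We perform stages $h=1,\dots,R$, each starting from an admissible map on $d_h\mathbb Z$.

In stage $h$, for each $i$ with $a_i=w_h$ in increasing order, we make a coherent elimination of weight $a_i$ at price $(\mu_i,\nu_i)$. The numbers $\nu_i$ come from Lemma 7 if $h$ is exceptional, and from Lemma 5 otherwise. We then restrict the map to $d_{h+1}\mathbb Z$. The result is admissible by Lemma 4.

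To justify the use of Lemma 7, we check that each exceptional stage starts from a monotone map. By Lemmas 4 and 5, the other stages preserve monotonicity, which settles the first exceptional stage. Let $h<h'$ be consecutive exceptional stages. By Claim 9, $d_{j+1}/d_j$ is even for some $j$ with $h\le j<h'$. By Lemma 4, the map is monotone at the end of stage $j$, and it stays so until stage $h'$ begins.

Let $(f_i,g_i)$ be the map just before the $i$th elimination, and let $(f_{n+1},g_{n+1})$ be the final map. For $p\in\{0,1\}^n$, set $v_i=\sum_{j\ge i}a_jp_j$, which lies in the domain of $(f_i,g_i)$. Telescoping gives
$$(ap)^2-\mu p=f_{n+1}(0)+\sum_{i=1}^n\big[f_i(v_{i+1}+a_ip_i)-\mu_ip_i-f_{i+1}(v_{i+1})\big],$$
$$g(ap)-\nu p=g_{n+1}(0)+\sum_{i=1}^n\big[g_i(v_{i+1}+a_ip_i)-\nu_ip_i-g_{i+1}(v_{i+1})\big].$$
All the brackets are nonnegative by (4). Those of the first line can be made to vanish together, by choosing $p_n,\dots,p_1$ in this order. So they vanish at every minimizer $p$ of $(ap)^2-\mu p$. By coherence, those of the second line then vanish as well. □

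**Theorem 10.** *Let $W$ be nearly divisible and $a\in W^n$. Every point of $[\ell,u]$ has a balanced decomposition. In particular, $W$ is distributive.*

*Proof.* By Observation 3, we may assume that the box is the unit cube. Given $x$, choose a decomposition $X$ minimizing $\mathbb E\,(aX)^2$. This is a linear program in the law of $X$. By complementary slackness, there exists $\mu\in\mathbb R^n$ such that every point in the support of $X$ minimizes $(ap)^2-\mu p$ over $\{0,1\}^n$.

Let $g$ be convex and let $\nu$ be given by Lemma 8. For every decomposition $Y$ of $x$,
$$\mathbb E\,g(aY)\ \ge\ \nu x+\min_{p\in\{0,1\}^n}\big(g(ap)-\nu p\big)\ =\ \mathbb E\,g(aX).$$
Hence $X$ is balanced. Observation 2 gives the last assertion. □

## 2. Unbounded distributive sets

We show that both requirements in the definition of near divisibility are necessary when $W$ is unbounded.

### 2.1. Dividing the double

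The first construction extends the example of the introduction.

**Lemma 11.** *Let $W$ be unbounded and distributive. If $c<b$ belong to $W$, then $c$ divides $2b$.*

*Proof.* Suppose not. Then both $b$ and $2b$ are at distance at least some $\eta>0$ from $c\mathbb Z$. Choose $L\in W$ so large that $N=\lfloor L/b\rfloor$ satisfies $\eta(N-2)\ge2c$. For $j=0,\dots,N$, let $i_j\ge0$ be the integer such that
$$\rho_j=c\,i_j+b\,j-L\in[0,c).$$
If $j'-j\in\{1,2\}$, then $|\rho_{j'}-\rho_j|\ge\eta$. Therefore $J=\{j:\rho_j>0\}$ contains at least two of any three consecutive indices.

The points $(i_j,j)$, for $j\in J$, are not collinear. Otherwise $\rho_j$ would be an affine function of $j$ on $J$, with a slope of absolute value at least $\eta/2$. Since $\min J\le1$ and $\max J\ge N-1$, two values of $\rho_j$ would differ by at least $\eta(N-2)/2\ge c$, which is impossible.

Take $a=(c,b,L)$ and three non-collinear points $(i_j,j,0)$ with $j\in J$. Let $T$ be their convex hull, and let $\alpha$ and $\beta$ be the minimum and the maximum of $ax$ on $T$. Then $L<\alpha\le\beta<L+c$. Let $[\mathbf 0,u]$ be a box containing $T$, $q=(0,0,1)$ and $p=(1,0,1)$, with $u_3=1$.

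An integer point of the box with $x_3=1$ has weight $L$ or at least $L+c$. So $x_3=0$ on $K^{\alpha,\beta}$. Let $y$ be the barycenter of $T$, and let $\varepsilon\in(0,1)$ be small enough for $y'=y-\frac{\varepsilon}{1-\varepsilon}(1,0,0)$ to lie in $T$. The point
$$(1-\varepsilon)y+\varepsilon q=(1-\varepsilon)y'+\varepsilon p$$
belongs to $K^{\le\beta}\cap K^{\ge\alpha}$ and has third coordinate $\varepsilon$. This contradicts (1). □

### 2.2. At most one exception

**Lemma 12.** *Let $W$ be unbounded and distributive. For every $w\in W$, at most one smaller element of $W$ fails to divide $w$.*

*Proof.* Suppose that $c<b<w$ belong to $W$ and that neither $c$ nor $b$ divides $w$. Scale $W$ so that $c=2$. By Lemma 11, all the elements of $W$ larger than $2$ are integers, and both $w$ and $2w/b$ are odd integers. Hence
$$b=2k,\qquad w=k(2m+1),$$
with $k\ge3$ odd and $m\ge1$. Since $w$ is odd, Lemma 11 also shows that $w$ divides every larger element of $W$. As $W$ is unbounded, there are integers $U_1,U_2\ge2$ such that $(U_1+1)w$ and $(U_1+U_2+3)w$ belong to $W$.

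Set $\kappa=(k-3)/2$ and $M=2km+\kappa$, so that $2M=2w-k-3$. We use seven variables, with
$$\begin{aligned}
a&=\big(2k,\ 2k,\ 2,\ w,\ w,\ (U_1+1)w,\ (U_1+U_2+3)w\big),\\
\ell&=(0,\ 0,\ -M,\ 0,\ 0,\ 0,\ 0),\\
u&=(2m+1,\ m+2,\ 0,\ U_1,\ U_2,\ 1,\ 1).
\end{aligned}$$
Define the affine functions
$$\begin{aligned}
t&=x_4+x_5+(U_1+1)x_6+(U_1+U_2+3)x_7-U_1-U_2,\\
v&=2k(x_1+x_2)+2x_3+w(t-3)-k-1,\\
h&=2x_1+6x_2+2-v.
\end{aligned}$$
The function $v$ differs from $ax$ by a constant. Choose $\alpha$ and $\beta$ so that $\alpha\le ax\le\beta$ reads $1\le v\le2$.

**Claim 13.** *With $C_0=10m+15+(2m+3)U_1+U_2$ and $C_1=4m+8+U_2$, the following inequality is valid for $K^{\alpha,\beta}$:*
$$h+(2m+3)x_4+x_5\ \ge\ C_0(1-x_6-x_7)+C_1x_6+2x_7.\tag{8}$$

*Proof.* Let $x$ be an integer point of the box with $v\in\{1,2\}$. From $v\ge1$, $x_3\le0$ and integrality, we get
$$2(x_1+x_2)\ge2+(2m+1)(3-t).$$
Since $x_1+x_2\le3m+3$, this forces $t\ge0$. If $t\ge6$, then $v\ge-2M+3w-k-1=w+2>2$. Hence $0\le t\le5$.

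As $w$ and $k$ are odd, $v$ and $t$ have opposite parities. Moreover, $h=2(x_1+x_2)+4x_2+(2-v)$ and $x_2\ge\max\{0,\,x_1+x_2-2m-1\}$. These facts give the following table.

| $t$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| lower bound on $x_1+x_2$ | $3m+3$ | $2m+2$ | $m+2$ | $1$ | $0$ | $0$ |
| value of $2-v$ | $1$ | $0$ | $1$ | $0$ | $1$ | $0$ |
| lower bound on $h$ | $10m+15$ | $4m+8$ | $2m+5$ | $2$ | $1$ | $0$ |

In each column we have
$$h\ge4m+8-(2m+3)(t-1)\qquad\text{and}\qquad h\ge5-t.\tag{9}$$
We now distinguish the four values of $(x_6,x_7)$.

- For $(0,0)$, the condition $t\ge0$ forces $x_4=U_1$, $x_5=U_2$ and $t=0$. The left side of (8) is then at least $C_0$.
- For $(1,0)$, we have $t-1=x_4+x_5-U_2$. By (9), the left side of (8) is at least $4m+8+(2m+3)(U_2-x_5)+x_5\ge C_1$.
- For $(0,1)$, we have $t=3+x_4+x_5$. By (9), the left side of (8) is at least $2+(2m+2)x_4\ge2$.
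- For $(1,1)$, we have $t\ge U_1+4\ge6$, which was excluded. ■

Consider the following integer points of the box.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ | $t$ | $v$ |
|---|---|---|---|---|---|---|---|---|---|
| $p^1$ | $2m+1$ | $m+1$ | $0$ | $U_1$ | $U_2$ | $0$ | $0$ | $0$ | $-1$ |
| $p^2$ | $2m+1$ | $1$ | $-\kappa$ | $0$ | $U_2$ | $1$ | $0$ | $1$ | $2$ |
| $p^3$ | $1$ | $0$ | $-\kappa$ | $2$ | $U_2$ | $1$ | $0$ | $3$ | $2$ |
| $p^4$ | $1$ | $0$ | $-\kappa$ | $0$ | $0$ | $0$ | $1$ | $3$ | $2$ |
| $p^5$ | $0$ | $0$ | $-M$ | $0$ | $2$ | $0$ | $1$ | $5$ | $2$ |
| $q^1$ | $2m+1$ | $m+2$ | $1-k$ | $U_1$ | $U_2$ | $0$ | $0$ | $0$ | $1$ |
| $q^2$ | $m+2$ | $0$ | $1-k$ | $1$ | $U_2$ | $1$ | $0$ | $2$ | $1$ |
| $q^3$ | $0$ | $0$ | $1-km$ | $0$ | $1$ | $0$ | $1$ | $4$ | $1$ |
| $q^4$ | $0$ | $0$ | $2-km$ | $0$ | $1$ | $0$ | $1$ | $4$ | $3$ |

Both $p^1+p^2+p^3+2p^4+2p^5$ and $q^1+2q^2+2q^3+2q^4$ are equal to
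$$7\bar x:=(4m+5,\ m+2,\ 9-3k-4km,\ U_1+2,\ 3U_2+4,\ 2,\ 4).$$
The points $p^i$ have $v\le2$ and the points $q^i$ have $v\ge1$, so $\bar x\in K^{\le\beta}\cap K^{\ge\alpha}$. However, $q^1$, $q^2$ and $q^3$ satisfy (8) with equality, and $q^4$ violates it by $2$. Thus $\bar x$ violates (8), and $\bar x\notin K^{\alpha,\beta}$ by Claim 13. This contradicts (1). □

With $k=3$, $m=1$, $U_1=2$ and $U_2=4$, the construction shows that $\{2,6,9,27,81\}$ is not distributive, although each of its elements divides the double of every larger one. By Theorem 10, deleting either $2$ or $6$ makes it distributive.

### 2.3. The characterization

**Theorem 14.** *For an unbounded set $W$ of positive reals, the following statements are equivalent.*

1. *$W$ is nearly divisible.*
2. *For all weights taken in $W$, every point of every integer box has a balanced decomposition.*
3. *$W$ is distributive.*
4. *Equality (1) holds for all 0/1 knapsacks with weights in $W$.*

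*Proof.* Theorem 10 gives $1\Rightarrow2$, and Observation 2 gives $2\Rightarrow3$. Lemmas 11 and 12 give $3\Rightarrow1$. Statements 3 and 4 are equivalent by Observation 3. □

We have not classified the bounded distributive sets. Theorem 14 does determine which finite sets can be extended with arbitrarily large weights.

**Corollary 15.** *A finite set of positive reals is contained in an unbounded distributive set if and only if it is nearly divisible.*

*Proof.* Subsets of nearly divisible sets are nearly divisible, which gives necessity. Conversely, the elements of a finite nearly divisible set have a positive common multiple $D$. Adding $D,2D,4D,\dots$ preserves near divisibility. □

Finally, the reflection $x\mapsto\ell+u-x$ exchanges covering and packing polytopes. For divisible weights, Pochet and Weismantel [9] give a complete system of linear inequalities for the packing polytope with bounded integer variables. Theorem 10 extends their description to two-sided constraints, with no new family of inequalities.

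**Corollary 16.** *For nearly divisible weights,*
$$K^{\alpha,\beta}=\big\{x\in\mathbb R^n:\ x\in K^{\le\beta},\ \ \ell+u-x\in K^{\le a(\ell+u)-\alpha}\big\}.$$
*In particular, for divisible weights, $K^{\alpha,\beta}$ is described by the inequalities of [9] for these two packing polytopes.*
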